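\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\tn}[1]{\|#1\|_T}

\title{Federated Decentralized Learning:\\ A Short Convergence Proof Using Trajectory Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FD-GATDR system of Bi et al.\ is trained by gradient tracking with a recursive variance-reduced estimator. Their main theorem claims an $\mathcal{O}(1/T)$ rate on nonconvex problems under nine step-size restrictions. This paper derives the rate from two short lemmas and the descent inequality. Each sequence is measured by one mean-square norm over the whole run, so no potential function is needed. The proof keeps one of the nine restrictions and adds $\gamma L\le(1+\lambda_m)^2/6$, where $\lambda_m$ is the smallest eigenvalue of the consensus matrix. This addition follows from the original restrictions when $\lambda_m\ge-0.9$, and also whenever the original potential argument has the signs it needs. It cannot be dropped: the theorem as printed is false, and the constant $1/6$ cannot be raised to $1/2$.
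\end{abstract}

\section{Introduction}

Hospitals that cannot pool their records can still train a common model by exchanging parameters with their neighbors. Bi et al.~\cite{bi} use this approach for doctor recommendation. Their algorithm combines gradient tracking \cite{next,diging} with the SARAH/SPIDER estimator \cite{sarah,spider}. Up to indexing, it is the D-GET method of Sun, Lu and Hong \cite{dget} and the GT-SARAH method of Xin, Khan and Kar \cite{gtsarah}. The aim here is a simple proof of its $\mathcal{O}(1/T)$ rate.

The proofs in \cite{bi,dget} bound the squared consensus and tracking errors one step at a time, and then balance these bounds in a potential function. The analysis in \cite{gtsarah} bounds errors accumulated over time, and requires a step-size quadratic in the spectral gap. However, the range claimed in \cite{bi} reaches the power $3/2$ of the gap. A proof for that range must therefore be sharper as well as shorter.

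The tools used below have known origins. Nedi\'c, Olshevsky and Shi \cite{diging} analyzed gradient tracking by closing a loop of inequalities between sequence norms, which is called a small-gain argument. The closest work in method is that of Tian, Chai and Xu \cite{tian}. They apply small gain to the increments of the iterates and gradients after diagonalizing the consensus matrix, and Lemma~\ref{lem:net} is an elementary time-domain bound for their transfer functions. Both works treat strongly convex problems with exact gradients. Refined spectral dependence for stochastic gradient tracking is due to \cite{koloskova,suda,acs}, and the two ends of the spectrum are treated separately in \cite{koloskova,acs}. The variance estimate in Lemma~\ref{lem:est} is that of \cite{sarah,spider}, and the descent step is the standard one found in \cite{page,bi}. Both are proved again here.

The contributions are the following:
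\begin{itemize}
\item The stochastic nonconvex analysis is reduced to one linear inequality for one scalar, followed by one descent estimate.
\item The nine restrictions are replaced by a single condition. It has no explicit dependence on the number of workers, and it is linear in the spectral gap when the spectrum stays away from $-1$.
\item Two examples show that the printed theorem needs both of the corrections made to it here.
\end{itemize}

\section{The Convergence Problem of FD-GATDR}\label{sec:problem}

There are $m\ge2$ workers with $n$ samples each, who minimize
\[
f(\x)=\frac1m\sum_{i=1}^m f_i(\x),\qquad f_i(\x)=\frac1n\sum_{j=1}^n f_i(\x;\zeta_j),\qquad \x\in\mathbb{R}^p .
\]
They communicate through a symmetric doubly stochastic matrix $\W$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>-1$. Put
\[
\lambda=\max\{|\lambda_2|,|\lambda_m|\},\qquad \delta=1-\lambda,\qquad \rho=\min\{\delta,(1+\lambda_m)^2\}.
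\]
Note that $0<\delta\le1$ and $\delta\le1+\lambda_m$. Worker $i$ holds $\x_{i,k}$ at time $k$, and $\bar\x_k$ is the average of these vectors.

\begin{definition}
\textbf{Convergence Rate.} The iterates converge at rate $\mathcal{O}(1/T)$ if
\begin{equation}\label{eq:rate}
\frac1T\sum_{k=0}^{T-1}\Eb\Big[\|\nabla f(\bar\x_k)\|^2+\frac1m\sum_{i=1}^m\|\x_{i,k}-\bar\x_k\|^2\Big]=\mathcal{O}\Big(\frac1T\Big).
\end{equation}
\end{definition}

Theorem 1 of \cite{bi} claims \eqref{eq:rate} when $f$ has a minimizer, each $\nabla f_i$ is $L$-Lipschitz, and the step-size $\gamma>0$ satisfies
\begin{equation}\label{eq:printed}
\gamma\le\min\Big\{\frac1{3L},\sqrt{\frac{\delta}{72mL^2}},\sqrt{\frac1{24mL^2}},\frac15,\frac1{40L^2},\frac{\delta}{120L^2},\frac{\delta^2}3,\frac{\delta}{6L},\sqrt{\frac{\delta}{12L^2}}\Big\}.
\end{equation}
This statement needs correction in two places: the smoothness hypothesis and the step-size range.

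\subsection{Sample Smoothness}

The proof in \cite{bi} invokes Lemma 1 of \cite{spider}, which needs the sampled gradients to be $L$-Lipschitz in mean square. It also sets both the batch size and the refresh period to $\lceil\sqrt n\rceil$. Assumption~\ref{ass} makes these hypotheses explicit and relaxes the second. Proposition~\ref{prop:smooth} shows that smoothness of the $f_i$ alone is insufficient at every step-size.

\subsection{Step-Size Range}

With the parameters chosen in \cite{bi}, the potential argument needs the coefficient
\begin{equation}\label{eq:C2}
C_2=\lambda-1+9\gamma L^2+\frac{24\gamma L^2}{1-\lambda}
\end{equation}
to be negative. The verification there uses $\lambda\le1/5$, whereas \eqref{eq:printed} only gives $\gamma\le1/5$. No other argument can fill this gap for all $\W$, because Section~\ref{sec:div} gives a divergent instance satisfying \eqref{eq:printed}.

\section{Federated Decentralized Learning}

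Algorithm~\ref{alg} is the method of \cite{bi}, indexed as in the appendix of that paper. Full local gradients are computed at the times in a fixed set $\Rc$, which contains $0$ and at least one of any $q$ consecutive nonnegative integers. This allows both the schedule $\{0,q,2q,\dots\}$ of their proof and the schedule $\{0,1,q+1,\dots\}$ of their pseudocode.

\begin{assum}\label{ass}
The objectives and batches have the following properties.
\begin{enumerate}
\item[(1)] $f^*=\inf f>-\infty$.
\item[(2)] The sample losses are differentiable, and there is $L>0$ such that for all $i,\uu,\vv$,
\[
\frac1n\sum_{j=1}^n\|\nabla f_i(\uu;\zeta_j)-\nabla f_i(\vv;\zeta_j)\|^2\le L^2\|\uu-\vv\|^2 .
\]
\item[(3)] Each batch $\mathcal{S}_{i,k}$ consists of $b\ge q$ indices drawn uniformly, with or without replacement, independently of all earlier iterations.
\end{enumerate}
\end{assum}

By Jensen's inequality, (2) makes $\nabla f_i$ and $\nabla f$ $L$-Lipschitz.

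\begin{algorithm}[ht]
\caption{Federated Decentralized Learning \cite{bi}}\label{alg}
\begin{algorithmic}[1]
\STATE Every worker $i$ starts from $\x_{i,0}=\x^0$ and $\y_{i,0}=\g_{i,0}=\nabla f_i(\x^0)$.
\FOR{$k=1,2,\dots$ and every worker $i$}
\STATE $\x_{i,k}=\sum_{i'}[\W]_{ii'}\x_{i',k-1}-\gamma\y_{i,k-1}$
\IF{$k\in\Rc$}
\STATE $\g_{i,k}=\nabla f_i(\x_{i,k})$
\ELSE
\STATE $\g_{i,k}=\g_{i,k-1}+\frac1b\sum_{j\in\mathcal{S}_{i,k}}\big(\nabla f_i(\x_{i,k};\zeta_j)-\nabla f_i(\x_{i,k-1};\zeta_j)\big)$
\ENDIF
\STATE $\y_{i,k}=\sum_{i'}[\W]_{ii'}\y_{i',k-1}+\g_{i,k}-\g_{i,k-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $G=\big(\frac1m\sum_i\|\nabla f_i(\x^0)-\nabla f(\x^0)\|^2\big)^{1/2}$ be the spread of the initial gradients.

\begin{thm}[Convergence]\label{thm}
Suppose that Assumption~\ref{ass} holds and $0<\gamma\le\rho/(6L)$. Then for every $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
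\sum_{k=0}^{T-1}\Eb\Big[\|\nabla f(\bar\x_k)\|^2+\frac{L^2}m\sum_{i=1}^m\|\x_{i,k}-\bar\x_k\|^2\Big]\le\frac{2(f(\x^0)-f^*)}{\gamma}+\frac{12G^2}{\delta^2}.
\end{equation}
In particular, \eqref{eq:rate} holds.
\end{thm}

\begin{cor}[The Original Step-Sizes]\label{cor}
Suppose that Assumption~\ref{ass} and \eqref{eq:printed} hold. Then \eqref{eq:rate} holds provided that $\gamma L\le(1+\lambda_m)^2/6$. This last condition is automatic if
\begin{enumerate}
\item[(i)] $\lambda_m\ge-9/10$, or
\item[(ii)] the coefficient $C_2$ in \eqref{eq:C2} is negative, as the proof in \cite{bi} requires.
\end{enumerate}
For every $\W$, no extra condition is needed if the algorithm is run with $(\mathbf{I}+\W)/2$ in place of $\W$.
\end{cor}

The proofs are in Appendices~\ref{app:lem} and~\ref{app:thm}. By Gershgorin's theorem, case (i) includes every $\W$ whose diagonal entries are at least $1/20$. The six-region matrix used in \cite{bi} has diagonal entries at least $0.64$.

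\section{Case Study}

This section justifies the two corrections and compares the proof with earlier ones. The proof of Theorem~\ref{thm} does not depend on it.

\subsection{Divergent Instances}\label{sec:div}

The first example is a known stability calculation; its polynomial appears in \cite[Lemma 3]{tian}.

\begin{prop}\label{prop:step}
For any $\W$, $n$, $L$ and $\gamma$ with $\gamma L\ge(1+\lambda_m)^2/2$, there are quadratic losses satisfying Assumption~\ref{ass}(1)--(2) for which \eqref{eq:rate} fails.
\end{prop}

\begin{proof}
Let $w=\lambda_m$ and let $\vv$ be a unit eigenvector for $w$, so that $\sum_iv_i=0$. Take $p=1$, $x^0=0$ and $f_i(x;\zeta_j)=Lx^2/2+v_ix$ for all $j$. Then $f(x)=Lx^2/2$ and all gradient estimates are exact. By induction, the vectors $(x_{i,k})_i$ and $(y_{i,k})_i$ are multiples of $\vv$. Writing $x_{i,k}=a_kv_i$ and eliminating $y$ gives $a_0=0$, $a_1=-\gamma$ and
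\[
a_{k+1}-2wa_k+w^2a_{k-1}+\gamma L(a_k-a_{k-1})=0\qquad(k\ge1).
\]
The characteristic polynomial $\chi(z)=(z-w)^2+\gamma L(z-1)$ has $\chi(-1)\le0$ and $\chi(w)<0<\chi(1)$. Its roots therefore satisfy $r_1\le-1<w<r_2<1$, and $a_k=\gamma(r_1^k-r_2^k)/(r_2-r_1)$. Hence the consensus error $a_k^2/m$ is bounded away from zero for large $k$.
\end{proof}

This can happen inside \eqref{eq:printed}. Take a two-worker matrix of the type used in \cite{acs}:
\[
\W=\frac1{320}\begin{bmatrix}1&319\\319&1\end{bmatrix},\qquad \delta=1+\lambda_m=\frac1{160},\qquad L=2,\qquad \gamma=\frac1{76800}.
\]
The nine bounds in \eqref{eq:printed} are, in order,
\[
\frac16,\quad\frac1{\sqrt{92160}},\quad\frac1{\sqrt{192}},\quad\frac15,\quad\frac1{160},\quad\frac1{76800},\quad\frac1{76800},\quad\frac1{1920},\quad\frac1{\sqrt{7680}} .
\]
All are satisfied, yet $\gamma L=\frac23(1+\lambda_m)^2$. Here $r_1<-1$, so the consensus error grows exponentially.

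\begin{prop}\label{prop:smooth}
For any $\W$, $L$ and $\gamma>0$, the rate \eqref{eq:rate} can fail if Assumption~\ref{ass}(2) is weakened to $L$-Lipschitz continuity of each $\nabla f_i$.
\end{prop}

\begin{proof}
Take $p=1$, $x^0=1$, $n=q=b=2$ and $\Rc=\{0,2,4,\dots\}$, with all indices drawn independently. Give every worker the two losses $(L+A)x^2/2$ and $(L-A)x^2/2$, so that $f_i(x)=Lx^2/2$. With probability $4^{-mK}$, every draw before time $2K$ selects the first loss. On this event the workers stay identical, and each pair of steps multiplies their iterate by $c=(1-\gamma L)^2+\gamma^2LA$. Thus $\Eb|f'(\bar x_{2K})|^2\ge L^2(c^2/4^m)^K$, which grows exponentially once $\gamma^2LA>2^m$.
\end{proof}

\subsection{Comparisons with Other Proofs}

Table~\ref{tab} compares the present proof with that of \cite{bi}, which has the same plan as the D-GET proof \cite{dget}. Two choices account for the difference.

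First, norms are taken over time before anything is squared. A recursion $u_k=wu_{k-1}+s_k$ started from zero then gives $\tn{u}\le\tn{s}/(1-|w|)$ by the triangle inequality. This replaces the contraction estimates and the potential function.

Second, the increments $\x_k-\x_{k-1}$ are estimated one eigenvalue $w$ at a time. This keeps a factor $1-w$ that \cite{bi,dget} bound by $2$. For $w\ge0$, that factor cancels one power of the spectral gap.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
 & Bi et al.~\cite{bi} & This paper\\
\midrule
Potential function & three terms & none\\
Free parameters in the lemmas & two & none\\
Closing the estimates & three sign conditions & one linear inequality, then descent\\
Terms in the step-size bound & nine & two\\
\bottomrule
\end{tabular}
\end{table}

Theorem 3.5 of \cite{gtsarah} allows nonsymmetric matrices and batches smaller than the refresh period, which are not treated here. It requires $\gamma L\le(1-\lambda^2)^2/(8\sqrt{42})$. For fixed $m$, small $\delta$ and $L^2=1/(40\delta)$, the range \eqref{eq:printed} extends to $\gamma L=\delta^{3/2}/\sqrt{360}$. That theorem therefore does not give Corollary~\ref{cor}, even for positive semidefinite $\W$.

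\section{Conclusion}

This paper proved the $\mathcal{O}(1/T)$ rate of the FD-GATDR training algorithm from a network bound, an estimator bound and the descent inequality. Under the hypotheses used in the original proof, the result covers the whole printed step-size range when $\lambda_m\ge-0.9$. For $\lambda_m<-0.9$ and $\gamma$ in that range, the rate holds if $\gamma L\le(1+\lambda_m)^2/6$ and can fail if $\gamma L\ge(1+\lambda_m)^2/2$. The exact threshold between these two values is not determined here.

\appendix

\section{Supporting Lemmas}\label{app:lem}

For a stacked vector $\uu=(\uu_1,\dots,\uu_m)$, put $|\uu|^2=\frac1m\sum_i\|\uu_i\|^2$. A vector of $\mathbb{R}^p$ is identified with the stack of its $m$ copies, which has the same norm. Write $\bar\uu$ for the average of the blocks and $\tilde\uu=\uu-\bar\uu$. Both are orthogonal projections of $\uu$.

Fix $T\ge1$. For a random sequence $(\uu_k)$ of stacked vectors, define
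\[
\tn{\uu}=\Big(\sum_{k=0}^{T-1}\Eb|\uu_k|^2\Big)^{1/2},\qquad \Delta\uu_k=\uu_k-\uu_{k-1}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality. It is finite for all sequences below, since each iterate takes finitely many values. If $\uu_{-1}=0$, the delayed sequence $(\uu_{k-1})$ has norm at most $\tn{\uu}$.

Set $\x_{-1}=\x_0$ and $\y_{-1}=\g_{-1}=0$. With $\W$ acting blockwise, we have for all $k\ge0$
\begin{equation}\label{eq:rec}
\x_k=\W\x_{k-1}-\gamma\y_{k-1},\qquad \y_k=\W\y_{k-1}+\Delta\g_k .
\end{equation}

\begin{lem}[Network]\label{lem:net}
$\displaystyle \tn{\tilde\x}\le\frac{\gamma}{\delta^2}\tn{\Delta\tilde\g}$ \ and \ $\displaystyle \tn{\Delta\tilde\x}\le\frac{2\gamma}{\rho}\tn{\Delta\tilde\g}$.
\end{lem}

\begin{proof}
Let a superscript $w$ denote the orthogonal projection onto the eigenspace of an eigenvalue $w\ne1$ of $\W$. Then $\x^w_{-1}=\y^w_{-1}=0$, and \eqref{eq:rec} gives
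\[
\y^w_k=w\y^w_{k-1}+\Delta\g^w_k,\qquad \x^w_k=w\x^w_{k-1}-\gamma\y^w_{k-1},\qquad \Delta\x^w_k=-(1-w)\x^w_{k-1}-\gamma\y^w_{k-1}.
\]
Taking norms in the first two identities and rearranging,
\[
\tn{\y^w}\le\frac{\tn{\Delta\g^w}}{1-|w|},\qquad \tn{\x^w}\le\frac{\gamma\tn{\y^w}}{1-|w|}\le\frac{\gamma\tn{\Delta\g^w}}{(1-|w|)^2}\le\frac{\gamma}{\delta^2}\tn{\Delta\g^w}.
\]
The third identity then gives
\[
\tn{\Delta\x^w}\le\gamma\,\frac{(1-w)+(1-|w|)}{(1-|w|)^2}\,\tn{\Delta\g^w}\stackrel{(a)}{\le}\frac{2\gamma}{\rho}\tn{\Delta\g^w},
\]
where (a) holds because the fraction equals $2/(1-w)$ for $w\ge0$ and $2/(1+w)^2$ for $w<0$. Square these bounds and sum over the distinct eigenvalues $w\neq1$, using $|\tilde\uu|^2=\sum_{w\ne1}|\uu^w|^2$.
\end{proof}

\begin{lem}[Estimator]\label{lem:est}
Let $\e_{i,k}=\g_{i,k}-\nabla f_i(\x_{i,k})$ for $k\ge0$. Then
\[
\tn{\e}\le L\tn{\Delta\x},\qquad \tn{\Delta\tilde\g}\le G+2L\tn{\Delta\x}.
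\]
\end{lem}

\begin{proof}
For $k\ge1$, let $\hh_{i,k}$ be the average of $\nabla f_i(\x_{i,k};\zeta_j)-\nabla f_i(\x_{i,k-1};\zeta_j)$, taken over $j\in\mathcal{S}_{i,k}$ if $k\notin\Rc$ and over all $j$ if $k\in\Rc$. Condition on the batches before time $k$, which determine $\x_k$, $\x_{k-1}$ and $\e_{k-1}$. Then $\hh_{i,k}$ has mean $\nabla f_i(\x_{i,k})-\nabla f_i(\x_{i,k-1})$. By Assumption~\ref{ass} and Jensen's inequality, its second moment is at most $L^2\|\Delta\x_{i,k}\|^2$. Its variance is at most $L^2\|\Delta\x_{i,k}\|^2/b$, since averaging $b$ uniform draws, with or without replacement, divides the variance by at least $b$.

For $k\in\Rc$ we have $\e_k=0$. For $k\notin\Rc$, the difference $\e_k-\e_{k-1}$ is $\hh_k$ minus its conditional mean, so
\[
\Eb|\e_k|^2\le\Eb|\e_{k-1}|^2+\frac{L^2}{b}\Eb|\Delta\x_k|^2 .
\]
Unroll this to the latest time in $\Rc$ and sum over $k<T$. Each increment is counted fewer than $q\le b$ times, which proves the first bound.

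For the second, note that $|\Delta\tilde\g_0|=G$ and that $\Delta\g_k=\hh_k-\mathbf{1}_{\{k\in\Rc\}}\e_{k-1}$ for $k\ge1$. Projection does not increase norms, so $\tn{\Delta\tilde\g}\le G+L\tn{\Delta\x}+\tn{\e}$. Now apply the first bound.
\end{proof}

\section{Proof of Theorem}\label{app:thm}

\begin{proof}[Proof of Theorem~\ref{thm}]
Recall that $6\gamma L\le\rho\le\delta\le1$. Averaging \eqref{eq:rec} over the workers gives $\bar\y_k=\bar\g_k$ by induction, and hence $\Delta\bar\x_k=-\gamma\bar\g_{k-1}$. Define the scalar $M$ by $\delta M=G+2L\tn{\Delta\x}$. Then
\[
\delta M\stackrel{(a)}{\le}G+2\gamma L\tn{\bar\g}+2L\tn{\Delta\tilde\x}
\stackrel{(b)}{\le}G+2\gamma L\tn{\bar\g}+\frac{4\gamma L}{\rho}\,\delta M
\le G+\frac{\delta}{3}\tn{\bar\g}+\frac23\,\delta M,
\]
where (a) uses $\Delta\x=\Delta\bar\x+\Delta\tilde\x$ and (b) uses Lemmas~\ref{lem:net} and~\ref{lem:est}. Therefore
\begin{equation}\label{eq:M}
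M\le\tn{\bar\g}+3G/\delta .
\end{equation}
The same lemmas give $L\tn{\tilde\x}\le\gamma LM/\delta\le M/6$ and $\tn{\e}\le M/2$. Since
\[
\bar\g_k-\nabla f(\bar\x_k)=\bar\e_k+\frac1m\sum_{i=1}^m\big(\nabla f_i(\x_{i,k})-\nabla f_i(\bar\x_k)\big),
\]
it follows that $\tn{\bar\g-\nabla f(\bar\x)}\le\tn{\e}+L\tn{\tilde\x}\le2M/3$.

Next, the Lipschitz continuity of $\nabla f$ gives
\begin{align*}
f(\bar\x_{k+1})-f(\bar\x_k)&\le-\gamma\langle\nabla f(\bar\x_k),\bar\g_k\rangle+\frac{L\gamma^2}{2}\|\bar\g_k\|^2\\
&=-\frac\gamma2\Big(\|\nabla f(\bar\x_k)\|^2+(1-\gamma L)\|\bar\g_k\|^2-\|\bar\g_k-\nabla f(\bar\x_k)\|^2\Big).
\end{align*}
Take expectations, sum over $0\le k<T$, and use $f\ge f^*$ and $\gamma L\le1/6$. With the bounds above, we obtain
\[
\tn{\nabla f(\bar\x)}^2+L^2\tn{\tilde\x}^2-\frac{2(f(\x^0)-f^*)}{\gamma}
\le\Big(\frac49+\frac1{36}\Big)M^2-\frac56\tn{\bar\g}^2
\le\frac12M^2-\frac56\tn{\bar\g}^2
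\stackrel{(c)}{\le}\frac{45G^2}{4\delta^2},
\]
where (c) uses \eqref{eq:M} and $\frac12(s+t)^2\le\frac56s^2+\frac54t^2$. This proves \eqref{eq:main}. Dividing by $T\min\{1,L^2\}$ gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The eighth bound in \eqref{eq:printed} is $\gamma L\le\delta/6$, so the first claim follows from Theorem~\ref{thm}. Put $\mu=1+\lambda_m\ge\delta$. Multiplying the sixth and seventh bounds gives $(\gamma L)^2\le\delta^3/360$.

In case (i), $\mu\ge1/10$, so $(\gamma L)^2\le\mu^3/360\le\mu^4/36$. In case (ii), $C_2<0$ forces $\gamma L^2<\delta^2/24$. Multiplying by $\gamma\le\delta^2/3$ gives $(\gamma L)^2<\delta^4/72\le\mu^4/36$.

Finally, $(\mathbf{I}+\W)/2$ has positive eigenvalues and spectral gap at least $\delta/2$, so its value of $\rho$ is at least $\delta/2$. Since $\gamma L\le\delta/\sqrt{360}<\delta/12$, Theorem~\ref{thm} applies to it.
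\end{proof}

\end{document}
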